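# Cost Function Dependent Barren Plateaus Without Unitary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cerezo, Sone, Volkoff, Cincio and Coles showed that, for a shallow one-dimensional ansatz built from local 2-designs, global costs have exponentially small gradient variance and local costs do not. We remove the design assumption and prove upper and lower bounds that agree up to a fixed power, at every depth and in every spatial dimension. The blocks need only be independent and nondegenerate. This allows angles drawn from arbitrarily short fixed intervals around arbitrary points. For a Pauli observable and a pure product input, the variance is $e^{-\Theta(\tau)}$, where $\tau$ is an explicit function of the depth and the support of the observable. For local costs we obtain a corresponding characterization for every input state. Under a regularity condition satisfied by bounded densities, the same bounds hold for the gradient itself with high probability.

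## INTRODUCTION

A variational quantum algorithm minimizes a cost $C=\mathrm{Tr}[OV(\boldsymbol\theta)\rho V(\boldsymbol\theta)^\dagger]$ over the parameters of an $n$-qubit circuit. Deep random circuits have barren plateaus, meaning that their gradients are exponentially small in $n$ [1]. Cerezo *et al.* [2] found that for shallow circuits the observable matters. In a one-dimensional alternating layered ansatz whose blocks are exact 2-designs, certain global costs have exponentially small gradient variance. Local costs retain inverse-polynomial variance up to depth $O(\log n)$.

Later work extended these results within the 2-design model. Uvarov and Biamonte [3] gave a lower bound in terms of causal cones. Zhang, Liu and Zhang [4] gave one in terms of paths from the observable to the input. Napp [5] proved upper and lower bounds on general architectures, and exponential decay in depth and weight in one dimension. Leone *et al.* [6] studied entangled inputs. Letcher, Woerner and Zoufal [7] replaced the designs by Clifford gates and random Pauli rotations. All these variance calculations use an exact symmetry of the initialization, which removes interference between different Pauli strings.

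For general gate distributions, spectral gaps are known [8], and they yield designs at depth of order $n$. For Haar gates, lattice circuits form approximate 2-designs at logarithmic depth [9, 10]. A design estimate, however, does not say how a gradient depends on the observable. A variance bound also need not describe a typical initialization. The closest high-probability result we know is due to Fefferman, Ghosh and Zhan [11], who bound from below the influence of an input qubit on an output qubit of a Haar-random circuit.

Here we strengthen both theorems of Ref. [2], assuming no symmetry of the initialization. Our upper and lower bounds are governed by the same geometric quantity, and they also hold for typical circuits. This addresses two problems posed in Ref. [2]: to unify the two theorems through a measure of locality, and to go beyond exact 2-designs.

## RESULTS

### Warm-up example

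Let all blocks be uniformly random Clifford gates, let $\rho=|\mathbf 0\rangle\langle\mathbf 0|$, and let $O$ be a single-qubit Pauli operator. Differentiate a Pauli rotation inserted between two such gates, at angle zero. The derivative lies in $\{0,\pm1\}$, so its second moment equals the probability that it is nonzero.

Clifford gates form 2-designs. At depth $\Theta(\log n)$, Ref. [2] therefore gives an inverse-polynomial variance inside the light cone. Yet Theorem 1 below shows that the derivative is exactly zero with probability tending to one. Thus the 2-design hypothesis cannot guarantee a useful gradient at a typical point.

### General framework

**Ansatz.** The sites form the lattice $\Lambda=\{1,\dots,\ell\}^D$, with the $\ell_\infty$ distance. Each site has dimension $q$, a power of two, so $n=|\Lambda|\log_2q$. A *box* is a product of intervals.

The circuit has $L$ layers. Each layer partitions $\Lambda$ into *blocks* and applies an independent random unitary to each block. The partition is a product of $D$ partitions of $\{1,\dots,\ell\}$ into intervals of length one or two. Blocks thus have at most $m=2^D\log_2q$ qubits. We assume that:

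- any two nearest neighbours share a block at least once in every $p$ consecutive layers;
- every block of the last layer has at least two qubits.

The alternating layered ansatz of Ref. [2], on an open chain, has $D=1$ and $p=2$. The usual two-qubit brickwork in $D$ dimensions has $p=2D$.

**Block distributions.** Let $\mathcal F$ be the space of real functions $f(U)=\sum_i\mathrm{Tr}[A_iUB_iU^\dagger]$ of a block unitary $U$. Let $\|f\|_{\rm H}$ be the $L^2$ norm under Haar measure. Fix $0<\kappa\le1$. We call a distribution *nondegenerate* if

$$\mathbb E f^2\ge\kappa\|f\|_{\rm H}^2\qquad\text{for all } f\in\mathcal F,\tag{1}$$

and *regular* if

$$\mathbb E|f|^{-1/4}\le(\sqrt\kappa\,\|f\|_{\rm H})^{-1/4}\qquad\text{for all nonzero } f\in\mathcal F.\tag{2}$$

By Jensen's inequality, (2) implies (1). Both properties survive multiplication, on either side, by an independent unitary.

**Proposition 1.**

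(i) Every 2-design satisfies (1) with $\kappa=1$. Any distribution under which no nonzero $f\in\mathcal F$ vanishes almost surely satisfies (1) for some $\kappa$.

(ii) Let $U(\boldsymbol\theta)$ be a product of fixed gates and Pauli rotations with separate angles, on which no nonzero $f\in\mathcal F$ vanishes identically. If $\boldsymbol\theta$ has a bounded density modulo $2\pi$, then (2) holds. Here $\kappa$ depends only on the gate sequence and the density bound.

(iii) Part (ii) applies to three layers of single-qubit Euler rotations on two qubits, separated by two CZ gates. Haar measure, and any bounded density with respect to it, also satisfies (2) for some $\kappa$.

As in Ref. [2], the differentiated parameter lies in a block

$$W=W_{\rm A}e^{-i\theta^\nu\sigma_\nu/2}W_{\rm B}$$

of some layer $l$, where $\sigma_\nu$ is a nontrivial Pauli string and the factors are independent. We absorb the value of $\theta^\nu$ into $W_{\rm B}$ and differentiate at zero.

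**Throughout, $W_{\rm A}$, $W_{\rm B}$ and all other blocks are independent and satisfy (1).** Their distributions may differ. The letters $a$ and $A$ denote small and large positive constants that depend only on $D,q,p,\kappa$ and may change between occurrences.

**Locality.** For a nonempty set $S$ of sites, let $N_t(S)$ be the largest number of points of $S$ with pairwise distances at least $t$. Define

$$\tau(S)=\begin{cases}\min\{|\Lambda|,\ L\,N_L(S)\},&D=1,\\[2pt] \min\{|\Lambda|,\ \sum_{t=1}^LN_t(S)\},&D\ge2.\end{cases}\tag{3}$$

For a Pauli string $P\ne\mathbb 1$, write $\tau(P)=\tau(\operatorname{supp}P)$, where the support is a set of sites.

**Light cones.** Time $t$ is the moment after layer $t$. A *worldline* is a sequence of sites $x_0,\dots,x_L$ such that $x_{t-1}$ and $x_t$ share a block of layer $t$. It *visits* these blocks. For a block $B$ and a time $t$ no later than its layer, let $K_t(B)$ be the set of positions at time $t$ of the worldlines visiting $B$.

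The *output blocks* of $P$ are the last-layer blocks on which $P$ is nontrivial. Let $K_t(P)$ be the union of their cones. The block $W$ is *relevant* to $P$ if some worldline visits both $W$ and an output block. A Pauli string $Q$ is *admissible* for $P$ if:

- $W$ is relevant to $P$;
- $\operatorname{supp}Q\subseteq K_0(P)$;
- $\operatorname{supp}Q$ meets $K_0(W)$, and meets $K_0(B)$ for every output block $B$.

The input state enters our bounds through

$$\Gamma(P)=\max_{Q\text{ admissible}}|\mathrm{Tr}[\rho Q]|\,e^{-\tau(Q)}\le1,\tag{4}$$

where an empty maximum is zero.

### Main results

The first theorem is an upper bound for all depths and all input states.

**Theorem 1.** For every $\rho$ and every observable $O=\sum_Pc_PP$,

$$\big(\mathbb E(\partial_\nu C)^2\big)^{1/2}\le A\sum_{P\neq\mathbb 1}|c_P|\,e^{-a\tau(P)}\,\Gamma(P)^a.\tag{5}$$

If $O$ is a tensor product of projectors on the last-layer blocks, $j$ of which differ from the identity, then also $\mathbb E(\partial_\nu C)^2\le e^{-aj}$.

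The second theorem is the converse.

**Theorem 2.** Consider either of the following cases.

(i) $O=P$ is any Pauli string to which $W$ is relevant, and $\rho$ is a product of pure qubit states. Put $G=e^{-\tau(P)}$.

(ii) $\rho$ is arbitrary and $O=\sum_Pc_PP$, where $|c_P|\le1$ and every term has support of diameter at most a constant $k_0$. Put $G=\max_{P\ne\mathbb 1}|c_P|\Gamma(P)$. In this case constants may also depend on $k_0$.

Then

$$\mathrm{Var}[\partial_\nu C]\ge G^A.\tag{6}$$

If $G>0$, and $W_{\rm A}$, $W_{\rm B}$ and the other blocks are regular, then for every $\delta>0$,

$$\Pr\big(|\partial_\nu C|\le\delta\,G^A\big)\le\delta^{1/4}.\tag{7}$$

Together, the theorems determine the gradient up to a fixed power.

**Corollary 1.** In both cases of Theorem 2,

$$G^A\le\mathrm{Var}[\partial_\nu C]\le A\,G^a.$$

For regular blocks, with probability at least $1-2\delta$,

$$\delta^4G^A\le|\partial_\nu C|\le(AG^a/\delta)^{1/2}.$$

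In particular, the variance is at least inverse polynomial in $n$ if and only if $G$ is.

**Corollary 2.** In case (i) of Theorem 2, $\tau(P)=\Theta(\min\{n,T\})$, with $T$ as follows.

| Support of $P$ | $T$ |
|---|---|
| $O(1)$ sites | $L$ |
| a cube containing $k$ sites | $k+L$ |
| a straight segment of $k$ sites, $D\ge2$ | $k\log(1+\min\{k,L\})+L$ |
| $k$ sites at mutual distances at least $L$ | $kL$ |
| $\Omega(n)$ sites | $n$ |

In case (ii), suppose that $\rho$ is a product of pure qubit states, the blocks are regular, $L=O(\log n)$, and the nonzero $|c_P|$ are at least $1/\mathrm{poly}(n)$. Take any polynomial number of parameters of the above form, each in a block relevant to some term. With probability at least $1-1/n$, all the corresponding derivatives have magnitude at least $1/\mathrm{poly}(n)$.

For few-body Pauli costs, depth $O(\log n)$ is therefore both necessary and sufficient for inverse-polynomial gradients, in every dimension. Beyond that depth the variance is $e^{-\Theta(\min\{L,n\})}$.

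The shape of the support also matters. Take $D=2$ and let both $k$ and $L$ be of order $\log n$. A $k$-body Pauli string then has gradient variance $n^{-\Theta(1)}$ on a square, $n^{-\Theta(\log\log n)}$ on a segment, and $n^{-\Theta(\log n)}$ on widely separated sites.

## DISCUSSION

The dependence of barren plateaus on the cost is a property of the circuit geometry. Changing a nondegenerate initialization changes only the constants in the exponents. In particular, restricting the angles in Proposition 1(ii) to intervals of any fixed length neither creates nor removes a plateau in the cases of Theorem 2, wherever those intervals are centred.

The two forms of (3) reflect different geometries. In one dimension, an operator that has spread over an interval still has only two boundary points. In higher dimensions, the histories that attain the right order in the exponent form a thin tree in spacetime. This distinction was described for correlation functions of Haar circuits by Nahum *et al.* [12].

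Our results have several limitations. The constants are not optimized, and earlier bounds for exact 2-designs can give better numerical rates. Condition (1) excludes blocks confined to real matrices, including the ansatz simulated in Ref. [2]. For arbitrary inputs, the lower bound covers only terms of bounded range. Finally, the upper bound uses the polynomial growth of the lattice, and we make no claim for general graphs.

## METHODS

### Sketch of the proof of Theorem 2

The derivative is multilinear in the Pauli transfer matrices of the blocks. Conditions (1) and (2) allow us to replace one such matrix by a matrix unit at constant cost. We select $O(\tau)$ blocks whose replacement leaves a large coefficient for every value of the remaining blocks.

For $D\ge2$, the selected blocks form a tree. This adapts the path sets of Ref. [4]. In one dimension, and at very large depth, they lie on the boundaries of light cones. Gate-by-gate anticoncentration appears for Haar gates in Ref. [11], and a related local variance condition appears in Ref. [13].

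### Sketch of the proof of Theorem 1

Without a design assumption, second moments need not reduce to a Markov chain on Pauli strings. We therefore work in the Frobenius norm. We cut the circuit after a constant number of layers and group strings by their coarse support $S$ at the cut.

On the observable side, we obtain a contraction at each length scale and multiply these contractions. On the state side, we bound the norm by a constant per coarse cell, independent of the cell size. For large cells, the contraction outweighs both this factor and the number of choices of $S$.

---

# Supplementary Information

Note 1 fixes notation. Notes 2 and 3 prove Proposition 1 and Theorem 2. Note 4 gives the second-moment estimates used in Note 5 to prove Theorem 1. Note 6 proves the corollaries.

## Supplementary Note 1: Preliminaries

Let $|Q\rangle$ be an orthonormal basis indexed by Pauli strings. Put $|O\rangle=\sum_Pc_P|P\rangle$ and $|\rho\rangle=\sum_Q\mathrm{Tr}[\rho Q]\,|Q\rangle$. A unitary $U$ of dimension $d$ has the real orthogonal transfer matrix

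$$R_{\alpha\beta}(U)=d^{-1}\mathrm{Tr}[\alpha U\beta U^\dagger],$$

indexed by Pauli *labels* $\alpha,\beta$. Then $C=\langle O|R(V)|\rho\rangle$.

Call $(\alpha,\beta)$ *allowed* if both labels are trivial or both are nontrivial. All other entries of $R$ vanish, and $R_{\mathbb 1\mathbb 1}=1$. The allowed entries span $\mathcal F$. For $f=\sum f_{\alpha\beta}R_{\alpha\beta}$, Schur orthogonality gives

$$\|f\|_{\rm H}^2=f_{\mathbb 1\mathbb 1}^2+\frac1{d^2-1}\sum_{\alpha,\beta\ne\mathbb 1}f_{\alpha\beta}^2\ \ge\ 4^{-m}\max f_{\alpha\beta}^2.\tag{8}$$

Expanding the matrix product gives a sum over *histories* $Q_0,\dots,Q_L$ that are allowed at every block. In a history, a nontrivial site at any time lies on a full worldline of nontrivial sites.

Differentiation replaces $R(W)$ by $R(W_{\rm A})\mathcal DR(W_{\rm B})$, where $\mathcal D=-\frac i2[\sigma_\nu,\cdot\,]$. The map $\mathcal D$ kills labels commuting with $\sigma_\nu$ and permutes the others up to sign. Only histories that are nontrivial on $W$ contribute to $\partial_\nu C$. In each of them, $Q_0$ is admissible for $Q_L$.

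Also, $\mathcal D=\frac12\big(R(e^{-i\pi\sigma_\nu/4})-R(e^{i\pi\sigma_\nu/4})\big)$. This gives the parameter-shift rule

$$\partial_\nu C=\tfrac12(C^+-C^-),\tag{9}$$

where all blocks of the two shifted circuits satisfy (1).

Let $N_t^\square(S)$ count the cubes of the grid of side $t$ that meet $S$. Grid cubes may be truncated at the far boundary of $\Lambda$. For $t\le t'$,

$$N_t\le N_t^\square\le2^DN_t,\qquad N_t\le(2t'/t+1)^DN_{t'}.\tag{10}$$

The upper bound on $N_t^\square$ follows by sorting cubes by the parities of their coordinates. The last bound follows by covering $S$ with balls around a maximal $t'$-separated subset. Finally, $\tau$ is monotone under inclusion, $\tau(S)\ge|S|$, and $\tau(S)\ge\min\{|\Lambda|,L\}$.

## Supplementary Note 2: Proof of Proposition 1

(i) A 2-design reproduces the Haar average of $f^2$. The second claim holds because any two norms on the finite-dimensional space $\mathcal F$ are equivalent.

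(ii) On the unit circle, $\int|uz+v|^{-1/2}|dz|$ is at most an absolute constant times $\max(|u|,|v|)^{-1/2}$. Factor a polynomial $h$ of degree at most two into two such factors and apply Cauchy–Schwarz. This gives

$$\int|h(z)|^{-1/4}|dz|\le\mathrm{const}\cdot|h_j|^{-1/4}$$

for each coefficient $h_j$.

The function $f(U(\boldsymbol\theta))$ is a trigonometric polynomial of degree at most one in each angle. Applying the inequality to each angle in turn bounds $\int|f|^{-1/4}$ by a constant times the $(-1/4)$th power of its largest Fourier coefficient in modulus. The linear map from $f$ to its Fourier coefficients is injective, so that coefficient is at least a constant times $\|f\|_{\rm H}$. The density bound now gives (2).

(iii) Split the two-qubit Pauli basis according to its four possible supports. These sectors are inequivalent, absolutely irreducible representations of the group of product unitaries. The transfer matrices of product unitaries therefore span all matrices that are block diagonal in this splitting.

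CZ sends $XI\leftrightarrow XZ$, $IX\leftrightarrow ZX$ and $XX\leftrightarrow YY$. It thus connects every nontrivial sector, in both directions, to the sector of full support. With two CZ gates, the span of the transfer matrices contains every allowed matrix unit. Hence no nonzero $f$ vanishes identically.

For Haar measure, take a product of one rotation for each nontrivial Pauli string, with uniform angles. Its image contains an open subset of $SU(d)$, so (ii) applies by analyticity. Multiplying by an independent Haar unitary preserves (2) and gives Haar measure. Bounded densities change only the constant. ∎

## Supplementary Note 3: Proof of Theorem 2

To *pin* a block is to replace its transfer matrix by an allowed matrix unit $|\alpha\rangle\langle\beta|$. For $W$, we replace the differentiated transfer matrix, and require both labels to be nontrivial.

**Lemma 1.** Let $\mathcal G$ be a deterministic set of blocks containing $W$. Suppose that, for every value of the other blocks, some pinning of $\mathcal G$ gives $\partial_\nu C$ a value of modulus at least $z>0$. Then

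$$\mathrm{Var}[\partial_\nu C]\ge e^{-A|\mathcal G|}z^2.$$

For regular blocks, also $\mathbb E|\partial_\nu C|^{-1/4}\le e^{A|\mathcal G|}z^{-1/4}$.

*Proof.* Condition on the blocks outside $\mathcal G$ and fix such a pinning. The pin on $W$ is realized, up to sign, by pinning $W_{\rm B}$ and $W_{\rm A}$ separately, with an intermediate label that anticommutes with $\sigma_\nu$.

The derivative is linear in each transfer matrix. By (1) and (8), its second moment over one matrix is at least $\kappa4^{-m}$ times the square of its value with that matrix pinned. Apply this successively to the $|\mathcal G|+1$ independent matrices.

To bound the variance, first subtract the mean, written in multilinear form as $(\mathbb E\partial_\nu C)\prod R_{\mathbb 1\mathbb 1}$. The nontrivial pin on $W_{\rm A}$ kills this term. For the negative moment, use (2) in place of (1), without subtracting anything. ∎

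In case (i), we construct a pinning with $|\mathcal G|\le A\tau(P)$ and $z\ge e^{-A\tau(P)}$. In case (ii), assume $G>0$ and fix $P,Q$ attaining the maximum. We construct a pinning with

$$|\mathcal G|\le A\tau(Q),\qquad z\ge|c_P\mathrm{Tr}[\rho Q]|\,e^{-A\tau(Q)}.$$

Lemma 1 and Markov's inequality then give (6) and (7).

In case (ii), we always pin the output blocks of $P$ with outgoing labels given by $P$. We also pin to the identity all other last-layer blocks within distance $k_0$ of $\operatorname{supp}P$. This uses boundedly many pins. A surviving term of $O$ contains $\operatorname{supp}P$ in its support, lies within these blocks, and therefore equals $P$. We may thus ignore the other terms.

### The case $D\ge2$ and $L\le|\Lambda|$

Here $\sum_{t\le L}N_t(S)\le L+\sum_{t\le\ell}(2\ell/t)^D\le A|\Lambda|$. Consequently $\sum_{t\le L}N_t(S)\le A\tau(S)$.

**Lemma 2.** Suppose that each site of $S$ at time $0$ is joined by a worldline to a given box $B$ at time $L$. These worldlines can be chosen to visit at most $A\sum_{t\le L}N_t(S)$ blocks in total. The same holds with time reversed.

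*Proof.* Put $h=1+3pD$. We arrange that, by time $h^{j+1}$, all worldlines starting in the same grid cube of side $h^j$ have merged and can still reach $B$. For $j=0$ there is nothing to merge.

At time $h^{j+1}$, worldlines from one cube of side $h^{j+1}$ are within distance $3h^{j+1}$ of each other. A worldline can stay in place, and it can take any chosen nearest-neighbour step within $p$ layers. Since $h^{j+2}-h^{j+1}=3pDh^{j+1}$, their reachable sets at time $h^{j+2}$ intersect pairwise. Each also meets the set of sites from which $B$ is reachable.

All these sets are boxes, because the layers are product partitions. Pairwise intersecting boxes have a common point, and we merge the worldlines there. If the circuit ends before a stage is complete, continue each merged worldline to $B$.

In a layer $t$ with $h^{j+1}<t\le h^{j+2}$, there are at most $N^\square_{h^j}(S)\le AN_t(S)$ distinct worldlines, by (10). For $t\le h$ there are at most $|S|\le AN_t(S)$. ∎

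In case (i), apply the time-reversed lemma to $\operatorname{supp}P$, with $B=\Lambda$. Add one worldline that visits $W$ and an output block. On one qubit of each starting site, choose a Pauli operator whose expectation has modulus at least $1/\sqrt3$. Their product $Q$ satisfies $|\mathrm{Tr}[\rho Q]|\ge e^{-A\tau(P)}$.

In case (ii), apply the lemma to $\operatorname{supp}Q\cap K_0(B)$ for each of the boundedly many output blocks $B$. Add one worldline from $\operatorname{supp}Q$ through $W$ to an output block. Admissibility makes these choices possible, and the starting sites are exactly $\operatorname{supp}Q$.

In both cases, put $Q_0=Q$ and $Q_L=P$. For $0<t<L$, choose $Q_t$ with support equal to the sites occupied at time $t$. Pin every visited block according to this history. Propagating $P$ backwards, each unpinned block sees only the identity. The pinned value for the term $P$ is therefore $\mathrm{Tr}[\rho Q]$, whatever the unpinned blocks are. The number of pins is as required.

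### The case $D=1$ or $L>|\Lambda|$

Here the $L$-neighbourhood of any nonempty set $S$ has at most $A\tau(S)$ sites. The same bound holds for the cone of any single block at any fixed time.

We choose the pins while propagating a vector through the circuit. An unpinned block preserves its norm. At a pinned block, split the vector according to its label on that block and keep the largest part. This loses a factor of at most $2^m$ in norm. If the retained label is nontrivial, we may replace it by any nontrivial label.

*Case (i).* For $t\ge l$, let $J_t$ be the positions at time $t$ of worldlines visiting $W$. These sets increase with $t$. Pin:

- the block $W$;
- the first-layer blocks in $K_0(P)$;
- each block of a layer $t>l$ that meets $J_{t-1}$ without being contained in it.

Each block of the last kind adds a new site to the cone. There are therefore at most $A\tau(P)$ pins.

Propagate $|P\rangle$ backwards. At pinned blocks above the first layer, replace nontrivial labels by labels of full support. Then every string present at time $t\ge l$ meets $J_t$. This holds at $t=L$ by relevance. It persists through layer $t>l$ because each block within $J_t$ is either contained in $J_{t-1}$ or pinned. In particular, the retained label at $W$ is nontrivial.

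In the first layer, replace each nontrivial label by a single-qubit Pauli operator with expectation of modulus at least $1/\sqrt3$. All first-layer blocks in the cone are pinned, so a single string remains. The resulting value has modulus at least $(2^m\sqrt3)^{-|\mathcal G|}$.

*Case (ii).* Let $\mathcal B$ consist of $W$ and the output blocks of $P$. Pin the blocks of $\mathcal B$ and the first-layer blocks in $K_0(P)$. For each $B\in\mathcal B$, also pin each block of an earlier layer $t$ that meets $K_t(B)$ without being contained in it. There are at most $|K_0(B)|$ such blocks, so the total is at most $A\tau(Q)$.

Propagate $|Q\rangle$ forwards. At a pinned block $g$ of layer $t<L$, replace a nontrivial label by one with support $g\cap K_t(P)$. Every string present at time $t$ then lies in $K_t(P)$ and meets $K_t(B)$ for every $B\in\mathcal B$ in a later layer. At time zero this is admissibility. It persists because each block within $K_{t-1}(B)$ is either contained in $K_t(B)$ or pinned.

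The retained labels at $W$ and at all output blocks are therefore nontrivial. At the output blocks, replace them by the labels of $P$. The result is a multiple of $|P\rangle$ with modulus at least $2^{-m|\mathcal G|}$.

The first-layer pins kill every component of $|\rho\rangle$ supported in $K_0(P)$ except $Q$. Components not supported there cannot reach $P$. The pinned value thus has modulus at least $2^{-m|\mathcal G|}|c_P\mathrm{Tr}[\rho Q]|$. This proves Theorem 2. ∎

## Supplementary Note 4: Contraction of second moments

Let $X$ be a real matrix indexed by Pauli strings, and let $\|X\|$ be its Frobenius norm. We also identify $X$ with the two-copy operator $\sum X_{QQ'}Q\otimes Q'$, whose normalized Hilbert–Schmidt norm is $\|X\|$.

A block $g$ acts by $M_g(X)=\mathbb E\,RXR^{\mathsf T}$. In the Heisenberg picture, exchange $R$ and $R^{\mathsf T}$. The estimates below hold in both pictures.

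Let $\Pi_B$ be the corresponding Haar average on a set $B$ of sites. It is an orthogonal projector. Put $\Pi_B^\perp=1-\Pi_B$. With $v=|\mathbb 1\rangle\langle\mathbb 1|$ on $B$, we have $\Pi_B=\Pi_B^0+\Pi_B^1$, where

$$\Pi_B^0X=vXv,\qquad \Pi_B^1X=\frac{I-v}{q^{2|B|}-1}\otimes\mathrm{Tr}_B[(I-v)X].\tag{11}$$

The trace in (11) is over Pauli indices. In the two-copy picture, the range of $\Pi_B$ on $B$ is spanned by the identity and the swap $F_B$.

**Lemma 3.** If $B$ is a box with at least two sites, then $\sum_e\Pi_e^\perp\ge\frac15\Pi_B^\perp$, where $e$ runs over nearest-neighbour pairs in $B$.

*Proof.* The single-site projectors $\Pi_x$ commute with each other and with every $\Pi_e$. On a joint eigenspace where some $\Pi_x=0$, the sum is at least one.

The remaining eigenspace has the basis $\{F_S:S\subseteq B\}$. We use the standard twirling rule (see Ref. [14]). If $e$ has exactly one end in $S$, then

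$$\Pi_eF_S=\frac q{q^2+1}(F_{S\cup e}+F_{S\setminus e}),$$

and otherwise $\Pi_eF_S=F_S$. Pass to the quotient by the span of $F_\emptyset$ and $F_B$. A set $S$ with $k\ge1$ boundary edges gives a column with diagonal entry $k$ and off-diagonal absolute sum at most $4k/5$. Gershgorin's theorem proves the claim. ∎

**Lemma 4.** There is a constant $0<\gamma\le1/2$ with the following property. Let $M$ be the moment map of $u\ge p$ consecutive layers. Let $B_1,\dots,B_k$ be boxes, each with at least two sites, whose $u$-neighbourhoods are disjoint. Then

$$\|\Pi_{B_1}^\perp\cdots\Pi_{B_k}^\perp MX\|\le e^{-\gamma uk}\|X\|.$$

*Proof.* First consider one block, and put $X'=M_gX$. The entries of $RX-X'R$ belong to $\mathcal F$. By (1),

$$\|X\|^2-\|X'\|^2=\mathbb E\|RX-X'R\|^2\ge\kappa\,\mathbb E_{\rm Haar}\|RXR^{\mathsf T}-X'\|^2\ge\kappa\|\Pi_g^\perp X\|^2.\tag{12}$$

Also $M_g\Pi_g=\Pi_gM_g=\Pi_g$, so $\|M_gX-X\|\le2\|\Pi_g^\perp X\|$.

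We next adapt the detectability-lemma argument of Ref. [15]. Let $g_1,\dots,g_N$ be the blocks that can influence a box $B$ during $p$ layers, in their order of application. Put $X_j=M_{g_j}X_{j-1}$ and $\xi_j=\|\Pi_{g_j}^\perp X_{j-1}\|$. By (12),

$$\kappa\sum_j\xi_j^2\le\|X_0\|^2-\|X_N\|^2.$$

The maps of blocks disjoint from $g_i$ are contractions that commute with $\Pi_{g_i}^\perp$. Hence

$$\|\Pi_{g_i}^\perp X_N\|\le2\sum_{j\ge i,\ g_j\cap g_i\ne\emptyset}\xi_j.$$

Each block overlaps boundedly many others. Each edge $e$ of $B$ lies in some $g_i$, and then $\Pi_e^\perp\le\Pi_{g_i}^\perp$. Lemma 3 gives

$$\|\Pi_B^\perp X_N\|^2\le A(\|X_0\|^2-\|X_N\|^2)\le A(\|X_0\|^2-\|\Pi_B^\perp X_N\|^2).$$

Thus $\Pi_B^\perp M_{g_N}\cdots M_{g_1}$ has norm at most a constant $\lambda<1$.

This map annihilates the range of $\Pi_{B'}$, where $B'=\bigcup_jg_j$ is a box containing $B$. We may therefore insert $\Pi_{B'}^\perp$ on its right and repeat with $B'$. Over $u$ layers this gives $\lambda^{\lfloor u/p\rfloor}$.

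The cones of different $B_i$ are disjoint, so these bounds multiply. Blocks outside all the cones touch no $B_i$ and can be applied last, as contractions. ∎

**Lemma 5.** For $O=P$ we have $\mathbb EC^2\le e^{-a|\operatorname{supp}P|}$. For the product of projectors in Theorem 1 we have $\mathbb EC^2\le e^{-aj}$.

*Proof.* Condition on all layers but the last. On an output block of dimension $d\ge4$, write $\alpha'=U^\dagger\alpha U$, where $\alpha$ is the label of $P$. We have

$$1\pm\alpha'\otimes\alpha'=\tfrac12(\alpha'\otimes1\pm1\otimes\alpha')^2.$$

The expectation of this operator in any vector is a sum of squares of functions in $\mathcal F$. The Haar average of $\alpha'\otimes\alpha'$ is $(dF-1)/(d^2-1)$, of norm at most $1/3$. By (1), $\|\mathbb E\,\alpha'\otimes\alpha'\|_\infty\le1-2\kappa/3$. Multiplying over output blocks proves the first claim.

For a projector $\pi\ne1$ and a unit vector $\psi$, put $f=\langle\psi|U^\dagger(1-\pi)U|\psi\rangle$. Then $\mathbb Ef\ge\mathbb Ef^2\ge\kappa/d^2$. Hence $\|\mathbb E\,U^\dagger\pi U\|_\infty\le1-\kappa4^{-m}$, and $\mathbb EC^2\le\mathbb EC\le(1-\kappa4^{-m})^j$. ∎

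By (9), both bounds also hold for $\partial_\nu C$. This proves the projector statement of Theorem 1.

## Supplementary Note 5: Proof of Theorem 1

By the triangle inequality, it suffices to prove (5) for $O=P$. Let $r$ be a large integer constant, to be fixed below, and put $s=r^{D+2}$. In this note, $a$ and $A$ are independent of $r$, whereas $A_r$ may depend on it. Until the last paragraph, assume $\min\{L,\ell\}\ge2s$.

Call the grid cubes of side $r$ *cells*. For a nonempty union $S$ of cells, let $\Xi_S$ project onto the strings whose support meets exactly those cells. Let $|\rho_t\rangle$ be the state vector at time $t$. Let $|P_s\rangle$ be the observable propagated backwards to time $s$. Then

$$C=\sum_SC_S,\qquad C_S=\langle P_s|\Xi_S|\rho_s\rangle.$$

Only sets $S$ whose cells all meet the $L$-neighbourhood of $\operatorname{supp}P$ contribute, and we sum only over these. Define

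$$X_S=\Xi_S\,\mathbb E|P_s\rangle\langle P_s|\,\Xi_S,\qquad Y_S=\Xi_S\,\mathbb E|\rho_s\rangle\langle\rho_s|\,\Xi_S.$$

By independence,

$$\mathbb EC_S^2=\mathrm{Tr}[X_SY_S]\le\|X_S\|\,\|Y_S\|.\tag{13}$$

Let $\bar u$ be the largest number $2^jr$ not exceeding $\min\{L,\ell\}/4$. Put $\mathcal U=\{r,2r,4r,\dots,\bar u\}$ if $D\ge2$, and $\mathcal U=\{\bar u\}$ if $D=1$. For a nonempty set $Z$ of sites, define

$$w(Z)=\min\{|\Lambda|,L\}+\sum_{u\in\mathcal U}uN_u(Z),$$

and write $w(P)=w(\operatorname{supp}P)$. From (3), (10) and $\min\{L,\ell\}<8\bar u$,

$$\tau(Z)\le A\big(w(Z)+r|Z|\big),\qquad N_u^\square(Z)\le Aw(Z)/u\quad(u=r,2r,4r,\dots,\bar u).\tag{14}$$

### The observable side

**Lemma 6.** For sufficiently large $r$, $\|X_S\|\le2e^{-a(w(P)+w(S))}$.

*Proof.* The matrix $X=\mathbb E|P_s\rangle\langle P_s|$ has trace one and satisfies $\Pi_\Lambda^0X=0$. Apply Lemma 4 to $\Pi_\Lambda^\perp X$ and (11) to $\Pi_\Lambda^1X$. This gives

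$$\|X_S\|\le\|X\|\le e^{-\gamma L/2}+e^{-|\Lambda|/2}.\tag{15}$$

Now let $Z$ be either $\operatorname{supp}P$ or $S$. For each $u\in\mathcal U$, choose $n_u=N_{7u}(Z)$ points of $Z$ at mutual distances at least $7u$. Around each, take the ball $B$ of radius $2u$ in $\Lambda$. These boxes have at least $u^D$ sites. At each scale their $u$-neighbourhoods are disjoint.

Place the boxes of scale $u$ at time $L-2u$ if $Z=\operatorname{supp}P$, and at time $s+u$ if $Z=S$. Assign to scale $u$ the $u$ layers that the backward evolution passes just before reaching that time. Different scales receive disjoint sets of layers, all between times $s$ and $L$.

Every history contributing to $X_S$ is nontrivial on each box at its assigned time. Indeed, worldlines move by at most one per layer. When $Z=S$, we also use that every point of $S$ is within distance $r\le u$ of a nontrivial site at time $s$.

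We may therefore insert $1-\Pi_B^0=\Pi_B^1+\Pi_B^\perp$ at all these boxes simultaneously, without changing $X_S$. Put

$$T=\sum_uun_u,\qquad N=\sum_un_u\le T/r.$$

Expand into $2^N$ terms. In a given term, let $k_u$ count the factors $\Pi_B^1$ at scale $u$. There are two possibilities.

Suppose that $k_uu^D\ge T/2$ for some $u$. The initial matrix $|P\rangle\langle P|$ has trace norm one. The maps $M_g$ and $\Pi_B^1$ do not increase the trace norm, and each $\Pi_B^\perp$ increases it by at most a factor of two. By (11), applying the $k_u$ factors leaves a matrix of Frobenius norm at most

$$2^N\prod_B(q^{2|B|}-1)^{-1/2}\le2^Ne^{-k_uu^D/2}\le2^Ne^{-T/4},$$

where the product runs over these $k_u$ boxes. All subsequent maps contract the Frobenius norm.

Otherwise, $\sum_uuk_u\le\frac T2\sum_{u\in\mathcal U}u^{1-D}\le T/2$. Apply Lemma 4 to the factors $\Pi_B^\perp$ and the assigned layers at each scale. The term then has norm at most

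$$\exp\Big(-\gamma\sum_uu(n_u-k_u)\Big)\le e^{-\gamma T/2}.$$

Summing the terms gives $\|X_S\|\le4^{T/r}e^{-\gamma T/2}\le e^{-\gamma T/4}$ for large $r$. By (10), $T\ge a\sum_uuN_u(Z)$. Take the geometric mean of (15) and the bounds for the two choices of $Z$. ∎

### The state side

**Lemma 7.** For sufficiently large $r$ and every input state, $\|Y_S\|\le A_re^{4N_0}$, where $N_0=N_r^\square(S)$ is the number of cells in $S$.

The proof repeatedly reduces the logarithm of a norm by a fixed fraction. An iteration of this form is used for Haar circuits in Ref. [10]. The approximate twirl in Step 1 is that of Ref. [16].

*Proof.* Call two cells adjacent if their distance is one. For a cell $c$, let $B_c$ be the union of $c$ and its adjacent cells. Each site lies in at most $3^D$ such boxes. Boxes of adjacent cells share at least $r$ sites.

Put $J=r^{D+1}$, so that $s=Jr$. For $0\le j\le J$, let $\mathcal C_j$ be the cells within $j$ adjacency steps of $S$, and let $\Omega_j=\bigcup_{c\in\mathcal C_j}B_c$. The set $\mathcal C_j$ has at most $N_0$ connected components and at most $N=(2J+1)^DN_0$ cells.

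Let $y_j$ be the submatrix of $\mathbb E|\rho_{s-jr}\rangle\langle\rho_{s-jr}|$ on strings supported in $\Omega_j$. The $r$-neighbourhood of $\Omega_j$ is $\Omega_{j+1}$. Thus $y_j$ is obtained by padding $y_{j+1}$ with zeros, applying $r$ layers, and restricting to $\Omega_j$. Moreover,

$$\|Y_S\|\le\|y_0\|,\qquad\|y_J\|\le\mathrm{Tr}\,y_J\le q^{|\Omega_J|}.\tag{16}$$

*Step 1: products of twirls.* Apply the maps $\Pi_{B_c}$, $c\in\mathcal C_j$, to $y_j$ in any order, omitting $h$ of them. We claim that the result has norm at most

$$q^{4(3r)^Dh}\,2^{N_0}(1+2^{1-r})^N(1+2^{-r/9^D})^N.\tag{17}$$

Work in the two-copy picture, where $y_j=q^{2|\Omega_j|}\omega$ for a density matrix $\omega$. For a box $B$ of Hilbert space dimension $d$, put $E_\pm=(1\pm F_B)/2$ and

$$\Phi_B(Z)=\frac2{d^2}\sum_\pm E_\pm\otimes\mathrm{Tr}_B[E_\pm Z]=\frac1{d^2}\sum_{\pi\in\{1,F\}}\pi_B\otimes\mathrm{Tr}_B[\pi_BZ].$$

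These traces are over the two physical copies of $B$. In the completely positive order,

$$\Pi_B\le\frac d{d-1}\Phi_B,\qquad\mathrm{id}\le d^4\Phi_B.$$

The first inequality holds because $E_\pm$ has rank $d_\pm=d(d\pm1)/2$. For the second, the identity is at most twice the pinching by $E_\pm$, and compression by $E_\pm$ is at most $d_\pm E_\pm\otimes\mathrm{Tr}_B[E_\pm\,\cdot\,]$.

Since $2^r\le d\le q^{(3r)^D}$ and $\omega\ge0$, it remains to bound the operator norm after applying all the $\Phi_{B_c}$. Expand over the choices $\pi_c\in\{1,F\}$.

At each site, two consecutive maps contribute a factor $q^{-2}\mathrm{Tr}[\pi\pi']$. This is $1$ if their choices agree and $1/q$ otherwise. What remains is a product of swaps, multiplied by the expectation in $\omega$ of another product of swaps. This has norm at most one.

A term with $z$ disagreeing adjacent pairs of cells has a disagreement at no fewer than $rz/9^D$ sites. Its norm is therefore at most $2^{-rz/9^D}$. Keeping only the edges of a spanning forest bounds the sum by $2^{N_0}(1+2^{-r/9^D})^N$. The normalized Hilbert–Schmidt norm is at most the operator norm, so (17) follows.

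*Step 2: a recursion.* Colour the cells by their coordinates modulo five, using $\chi=5^D$ colours. Boxes of one colour have disjoint $r$-neighbourhoods. Let $\mathcal N_i$ be the sum of $\Pi_{B_c}^\perp$ over cells of colour $i$ in $\mathcal C_j$. For real $k>0$, let $\mathcal P_i$ be the spectral projector onto $\mathcal N_i\le k$.

Expand $e^{\mathcal N_i}=\prod_c(1+(e-1)\Pi_{B_c}^\perp)$ and apply Lemma 4 to each term. This gives

$$\|(1-\mathcal P_i)y_j\|\le e^{-k}(1+2e^{-\gamma r})^N\|y_{j+1}\|.$$

By telescoping, $\|y_j-\mathcal P_\chi\cdots\mathcal P_1y_j\|\le\sum_i\|(1-\mathcal P_i)y_j\|$.

The product $\mathcal P_\chi\cdots\mathcal P_1$ is a sum of ordered products. In each, at most $\chi k$ boxes carry $\Pi^\perp$ and all others carry $\Pi$. There are at most

$$\sum_{h\le\chi k}\binom Nh\le e^{r\chi k}(1+e^{-r})^N$$

such products. Writing $\Pi^\perp=1-\Pi$ expands each into at most $2^{\chi k}$ terms covered by (17).

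The ratio $N/N_0$ is polynomial in $r$. Hence there is $A_1\ge1$, depending only on $D$ and $q$, such that for large $r$,

$$\|y_j\|\le\chi e^{-k+\varepsilon N_0}\|y_{j+1}\|+e^{A_1r^Dk+N_0},\qquad\varepsilon=\frac1{4A_1r^D}.\tag{18}$$

*Step 3: iteration.* Put $H_*=4N_0+4\varepsilon^{-1}\ln(2\chi)$ and $H=\max\{H_*,\ln\|y_{j+1}\|\}$. Choose $k=\varepsilon H$ in (18). Then

$$\|y_j\|\le\chi e^{(1-3\varepsilon/4)H}+e^{H/2}\le2\chi e^{(1-3\varepsilon/4)H}\le e^{(1-\varepsilon/2)H}.$$

Iterating from (16) yields

$$\ln\|y_0\|\le\max\Big\{H_*,\ e^{-r/(8A_1)}\big((2J+3)r\big)^DN_0\ln q\Big\}.$$

For large $r$, the maximum equals $H_*$. ∎

### Summing over coarse supports

For fixed $P$, encode $S$ as follows. For each grid cube of side $\bar u$ that meets the $L$-neighbourhood of $\operatorname{supp}P$, record whether it meets $S$. There are at most $AN_{\bar u}(\operatorname{supp}P)$ such cubes. Then, for each occupied cube of side greater than $r$, record which of its $2^D$ children are occupied.

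This code is prefix-free. By (14), its length is at most $A(w(P)+w(S))/r$. Kraft's inequality gives

$$\sum_Se^{-A(w(P)+w(S))/r}\le1.\tag{19}$$

Combine (13) with Lemmas 6 and 7, using $N_0\le Aw(S)/r$. The shift rule (9) also holds for each $C_S$. Thus there is $a_1>0$, independent of $r$, such that for all large $r$,

$$\|\partial_\nu C_S\|_{L^2}\le A_re^{-4a_1(w(P)+w(S))}.\tag{20}$$

Now fix $r$ so large that the above estimates hold and $A/r\le a_1$ in (19).

We also need a pointwise bound. Write $\partial_\nu C_S=\sum_Q\beta_Q\mathrm{Tr}[\rho Q]$. We have $|\beta_Q|\le1$, because the transfer matrices, $\mathcal D$ and $\Xi_S$ are contractions. Every contributing $Q$ is admissible and is supported in the $s$-neighbourhood $S'$ of $S$.

The set $S'$ is covered by $(2s+1)^D$ translates of $S$, and $|S|\le r^DN_0$. By (14), $|S'|\le\tau(S')\le A_rw(S)$. Therefore

$$|\partial_\nu C_S|\le q^{2|S'|}e^{\tau(S')}\Gamma(P)\le e^{A_rw(S)}\Gamma(P).\tag{21}$$

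Take a weighted geometric mean of (20) and (21), with a sufficiently small constant weight $\eta>0$ on (21). This gives

$$\|\partial_\nu C_S\|_{L^2}\le A_re^{-2a_1(w(P)+w(S))}\Gamma(P)^\eta.$$

Summing with (19), we obtain $\|\partial_\nu C\|_{L^2}\le A_re^{-a_1w(P)}\Gamma(P)^\eta$. Take the geometric mean with the bound from Lemma 5. Since $r$ is now a fixed constant, the first inequality of (14) gives (5).

Finally, suppose that $\min\{L,\ell\}<2s$. The $L$-neighbourhood $S'$ of $\operatorname{supp}P$ then satisfies $\tau(S')\le A_r|\operatorname{supp}P|$. The argument for (21) gives $|\partial_\nu C|\le e^{A_r|\operatorname{supp}P|}\Gamma(P)$. A weighted geometric mean with Lemma 5 proves (5) in this case too. ∎

## Supplementary Note 6: Proofs of Corollaries

**Corollary 1.** In case (i), Theorem 1 gives $\mathbb E(\partial_\nu C)^2\le AG^a$ directly.

In case (ii), the block $W$ is relevant to at most $A\min\{L,\ell\}^D$ terms, and each has $\tau(P)\ge\min\{L,\ell\}$. The sum of $e^{-a\tau(P)}$ over these terms is therefore bounded. Taking $a\le1$, we also have $|c_P|\Gamma(P)^a\le G^a$. So again $\mathbb E(\partial_\nu C)^2\le AG^a$.

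The claims now follow from Theorem 2 and Markov's inequality. ∎

**Corollary 2.** A cube of side $h$ has $N_t=\lceil h/t\rceil^D$. A segment of $k$ sites has $N_t=\lceil k/t\rceil$. For $k$ sites at mutual distances at least $L$, we have $N_t=k$ whenever $t\le L$. Substituting in (3) gives the three middle rows. The other rows follow from $1\le N_t(S)\le|S|$ and $|S|\le\tau(S)\le|\Lambda|$.

For the last assertion, fix a parameter and a term $P$ to which its block $W$ is relevant. Choose one worldline to each output block, and one more through $W$ to an output block. At each starting site, choose a single-qubit Pauli operator with expectation of modulus at least $1/\sqrt3$.

Their product $Q$ is admissible and has bounded weight. Hence $\tau(Q)=O(L)$ and $G\ge1/\mathrm{poly}(n)$. Apply (7) with a sufficiently small inverse-polynomial $\delta$, and take a union bound over the parameters. ∎
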